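\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\mb}{\bar{\mu}}

\title{Thompson Sampling:\\ The Price of Independent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaufmann, Korda and Munos proved that Thompson Sampling is asymptotically
optimal for Bernoulli bandits without using the independence of the samples
of different arms. We determine how far the regret can be improved by giving
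up this independence while keeping every posterior exact. If the $K$ arms
share $m$ uniform random numbers per round, the worst-case regret is
$\Theta(\sqrt{KT\ln(8m)})$, and the term $\ln T+\ln\ln T$ in their bound
becomes $\ln(mT/K)$, with a matching lower bound. A single shared number
therefore gives a policy with no parameter that is both minimax optimal and
asymptotically optimal. Independence has, up to a constant factor, the largest
worst-case regret of all couplings.
\end{abstract}

\section{Introduction}

In a Bernoulli bandit problem there are $K\geq2$ arms with unknown means
$\mu_1,\dots,\mu_K$. In round $t$ a policy draws an arm $A_t$ and receives a
Bernoulli reward of mean $\mu_{A_t}$. Let $\mu^*=\max_a\mu_a$ and
$\Delta_a=\mu^*-\mu_a$, and let $N_{a,t}$ count the draws of arm $a$ in the
first $t$ rounds. The regret is
\[
\cR(T)=\sum_{a}\Delta_a\,\bE[N_{a,T}].
\]
Two lower bounds serve as benchmarks. Lai and Robbins \cite{LR} showed that a
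policy whose regret is always subpolynomial has
$\liminf\bE[N_{a,T}]/\ln T\geq1/d(\mu_a,\mu^*)$ for each suboptimal arm, where
$d$ is the Kullback--Leibler divergence between Bernoulli distributions. Auer
et al.\ \cite{ACFS} showed that for every policy and every $T\geq K$ some
Bernoulli problem has
\begin{equation}\label{minimax}
\cR(T)\geq c\sqrt{KT},
\end{equation}
where $c>0$ is universal. A policy is \emph{asymptotically optimal} if it
attains the first bound, and \emph{minimax optimal} if it attains the second
up to a constant factor.

Thompson Sampling \cite{T33} puts a uniform prior on each mean, samples each
posterior, and draws the arm with the largest sample. Kaufmann, Korda and
Munos \cite{KKM} established its asymptotic optimality through the bound
\begin{equation}\label{kkm}
\cR(T)\leq(1+\epsilon)\sum_{a:\Delta_a>0}
\frac{\Delta_a(\ln T+\ln\ln T)}{d(\mu_a,\mu^*)}+C(\epsilon,\mu_1,\dots,\mu_K).
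\end{equation}
Agrawal and Goyal \cite{AG13} removed the $\ln\ln T$, made the remainder linear
in $K$, and bounded the worst-case regret by $O(\sqrt{KT\ln T})$. For a
Gaussian version of the algorithm they proved upper and lower bounds of order
$\sqrt{KT\ln K}$. Jin et al.\ \cite{ExpTS} obtained the upper bound
$O(\sqrt{KT\ln K})$ for Beta posteriors.

Minimax optimality has been reached by building $K$ into the exploration rule.
MOSS \cite{MOSS} uses the exploration rate $\ln(T/(Kn))$ for an arm drawn $n$
times, and its KL versions \cite{MG,GHMS} are asymptotically optimal as well.
Minimax optimal variants of Thompson Sampling clip the sample at a MOSS index
\cite{MOTS}, or replace it by the empirical mean with probability $1-1/K$
\cite{ExpTS,epsTS}. Their samples no longer follow the posterior.

The proof of (\ref{kkm}) suggests a different change. Unlike the proof in
\cite{AG13}, it treats the sample of each arm on its own, and it compares this
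sample with the posterior quantile used by Bayes-UCB \cite{BUCB}. We therefore
keep the law of each sample and vary only the joint law. We call the result a
\emph{coupled sampler}. The simplest example is the \emph{$m$-group sampler}.
It splits the arms into $m$ groups whose sizes differ by at most one. In each
round it generates one independent uniform number $U$ per group, and each arm
of the group takes the $U$-quantile of its posterior as its sample. For $m=K$
this is Thompson Sampling. For $m=1$ it is Bayes-UCB with a uniformly random
quantile order, and we call it the \emph{shared sampler}.

Sharing noise between arms is not a new idea. The closest earlier work is
RandUCB \cite{RandUCB}, which multiplies all confidence widths by one random
number from a tuned distribution. Its authors prove an $O(\sqrt{KT\ln(KT)})$
bound, and they report that independent multipliers do no better in
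experiments. A single random seed is also used for reinforcement learning in
\cite{SSR}. We know of no earlier result that determines how the regret
depends on the coupling of exact posterior samples.

\paragraph{Contributions} Let $\mu'$ be the largest mean strictly below
$\mu^*$. Our results take the following form for group samplers.

\begin{theorem}\label{main}
Let $1\leq m\leq K$. The $m$-group sampler has the following properties.
\begin{enumerate}
\item[(a)] There are universal constants $c,C>0$ such that, for
$T\geq CK\ln(8m)$,
\[
c\sqrt{KT\ln(8m)}\leq\sup_{\mu\in[0,1]^K}\cR(T)\leq C\sqrt{KT\ln(8m)}.
\]
The upper bound holds for all $T$.
\item[(b)] If $\mu^*<1$ and $\epsilon>0$, there is $C'=C'(\epsilon,\mu^*,\mu')$
such that, for $T\geq K$,
\[
\cR(T)\leq(1+\epsilon)\sum_{a:\Delta_a>0}
\frac{\Delta_a\ln(mT/K)}{d(\mu_a,\mu^*)}+C'K\ln(8m).
\]
On the problem $(\mu^*,\mu',\dots,\mu')$ the regret is at least $1-\epsilon$
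times the same sum whenever $T\geq C'K\ln(8m)$.
\end{enumerate}
With $m=K$, both upper bounds hold for every coupled sampler, even if the
coupling changes with the history.
\end{theorem}

Thus every coupling is asymptotically optimal, but couplings differ when there
are many arms. Up to universal constants, the shared sampler has the smallest
worst-case regret of all policies, and Thompson Sampling has the largest of
all coupled samplers. The difference also appears with fixed gaps. Take the
problem $(\mu^*,\mu',\dots,\mu')$ and let $K\to\infty$. By (b), the regret of
Thompson Sampling exceeds that of the shared sampler by a factor of at least
\[
\frac{\gamma}{\gamma-1}-o(1)\quad\text{if }T\sim K^\gamma,\ \gamma>1,
\qquad
(1-o(1))\frac{\ln K}{2\ln\ln K}\quad\text{if }T\sim K(\ln K)^2.
\]

Section \ref{prelim} defines the width of a coupling, which generalises the
number of groups. Section \ref{upper} proves the upper bounds (Theorems
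\ref{dep} and \ref{free}) and Section \ref{lower} the lower bounds (Theorem
\ref{low}). Together they imply Theorem \ref{main}.

\section{Preliminaries}\label{prelim}

We use the following notation and conventions.
\begin{itemize}
\item Arm 1 is optimal, and there may be other optimal arms. The letters $c$
and $C$ denote positive universal constants, and $C'$ denotes a constant
depending only on $(\epsilon,\mu^*,\mu')$. Their values may change from line
to line. We write $\|X\|_r=(\bE|X|^r)^{1/r}$ for every $r>0$.

\item The successive rewards of all arms are generated in advance and form a
table $\cX$. Let $\Sigma_{a,n}$ be the sum of the first $n$ rewards of arm
$a$, and let $L_{a,n}(u)=u^{\Sigma_{a,n}}(1-u)^{n-\Sigma_{a,n}}$. After
$n\geq0$ draws, the posterior has density, tail and mean
\[
g_{a,n}=\frac{L_{a,n}}{\int_0^1L_{a,n}},\qquad
G_{a,n}(y)=\int_y^1g_{a,n},\qquad
\mb_{a,n}=\frac{\Sigma_{a,n}+1}{n+2}.
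\]
We put $n_{a,t}=N_{a,t-1}$, and write $G_a^t$ and $\mb_a^t$ for the tail and
the mean at $n=n_{a,t}$. Each pair $(a,n)$ equals $(A_t,n_{A_t,t})$ for at
most one $t$.

\item In round $t$ a coupled sampler generates \emph{levels}
$V_{1,t},\dots,V_{K,t}$. Their joint law may depend on the history, but each
marginal is uniform on $(0,1)$. The sample $\theta_{a,t}$ is defined by
$G_a^t(\theta_{a,t})=V_{a,t}$, so $\theta_{a,t}>y$ if and only if
$V_{a,t}<G_a^t(y)$. The sampler draws an arm with the largest sample, with any
rule for ties. We put $\theta_t^*=\max_a\theta_{a,t}$ and
$V_t^*=\min_aV_{a,t}$.

\item $\bP_t$ and $\bE_t$ condition on the history before round $t$ \emph{and}
on $\cX$. The levels use fresh randomness, so the conditioning on $\cX$ does
not change their law.

\item Since $|\mb_{a,n}-\mu_a|\leq(|\Sigma_{a,n}-n\mu_a|+1)/(n+2)$, Hoeffding's
inequality gives
\begin{equation}\label{hoeff}
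\bP(|\mb_{a,n}-\mu_a|\geq u)\leq Ce^{-2(n+2)u^2}.
\end{equation}

\item For $0\leq z\leq y<1$, the divergence $d(z,y)$ decreases in $z$, and
\begin{equation}\label{pinsker}
d(z,y)=\int_z^y\frac{u-z}{u(1-u)}\,du\geq
\max\left\{2(y-z)^2,\ \frac{(y-z)^2}{2(1-z)}\right\}.
\end{equation}
\end{itemize}

\begin{definition}
Let $m\in[1,K]$. A coupled sampler has \emph{width at most $m$} if, in every
round,
\begin{equation}\label{wup}
\bP_t(V_t^*<v)\leq mv\qquad\text{for all }v>0.
\end{equation}
It has \emph{width $m$} if in addition, for every set $\cS$ of arms,
\begin{equation}\label{wlow}
\bP_t(\exists a\in\cS:V_{a,t}<v)\geq\frac{mv|\cS|}{4K}
\qquad\text{for all }0<v\leq1/m.
\end{equation}
\end{definition}

By the union bound, every coupled sampler has width at most $K$. The $m$-group
sampler has width $m$. Indeed, $\cS$ meets $j\geq m|\cS|/(2K)$ groups, and
$1-(1-v)^j\geq jv/2$ when $jv\leq1$.

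More examples come from exchangeable levels with
$\bP_t(V_t^*\geq v)=(1-v)^m$. These include all exchangeable extreme-value
copulas, for which $m$ is the extremal coefficient. They have width $m$,
because a uniformly chosen minimiser of the levels lies in $\cS$ with
probability $|\cS|/K$, independently of $V_t^*$.

From now on we write
\[
h=\ln(8m),\qquad x_0=\sqrt{Kh/T}.
\]

\begin{lemma}\label{tail}
If $\mb_{a,n}\leq z\leq y'\leq y<1$, then
\[
G_{a,n}(y)\leq G_{a,n}(y')\,e^{-(n+2)(d(z,y)-d(z,y'))}.
\]
In particular $G_{a,n}(y)\leq e^{-(n+2)d(z,y)}$. Likewise
$1-G_{a,n}(y)\leq e^{-2(n+2)(z-y)^2}$ if $0<y\leq z\leq\mb_{a,n}$.
\end{lemma}

\begin{proof}
Drop the indices. The derivative of $u(1-u)g(u)$ is $(n+2)(\mb-u)g(u)$, so
\[
u(1-u)g(u)=(n+2)\int_u^1(w-\mb)g(w)\,dw\geq(n+2)(u-z)G(u).
\]
Hence $-(\ln G)'(u)\geq(n+2)\,\partial_ud(z,u)$, and we integrate from $y'$ to
$y$. The second claim is the case $y'=z$. The third follows from it and
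(\ref{pinsker}) by exchanging successes and failures.
\end{proof}

\begin{lemma}\label{count}
Fix $\eta>0$ and let $Q_a=\#\{n:|\mb_{a,n}-\mu_a|>\eta\}$. For $r\geq1$, the
norm $\|Q_a\|_r$ is bounded in terms of $\eta$ and $r$ alone. If
$\mu_a+\eta<y<1$ and $0<v\leq1$, then
\[
B_a(y,v):=\#\{n:G_{a,n}(y)\geq v\}\leq\frac{\ln(1/v)}{d(\mu_a+\eta,y)}+Q_a,
\]
and at most $B_a(y,v)$ rounds have $A_t=a$, $\theta_t^*>y$ and $V_t^*\geq v$.
\end{lemma}

\begin{proof}
The moment bound follows from (\ref{hoeff}) and Minkowski's inequality. If $n$
is counted by $B_a$ but not by $Q_a$, Lemma \ref{tail} gives
$(n+2)\,d(\mu_a+\eta,y)\leq\ln(1/v)$. In each of the rounds described,
$G_a^t(y)>V_{a,t}\geq v$, and these rounds have distinct values of $n_{a,t}$.
\end{proof}

\section{Finite Time Analysis}\label{upper}

\subsection{Sketch of Analysis}

Throughout this section the sampler has width at most $m$. We prove two
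bounds.

\begin{theorem}\label{dep}
If $\mu^*<1$, $\epsilon>0$ and $T\geq K$, then
\[
\cR(T)\leq(1+\epsilon)\sum_{a:\Delta_a>0}
\frac{\Delta_a\ln(mT/K)}{d(\mu_a,\mu^*)}+C'Kh.
\]
\end{theorem}

\begin{theorem}\label{free}
For every $\mu\in[0,1]^K$ and every $T$, $\cR(T)\leq C\sqrt{KTh}$.
\end{theorem}

The gain has a simple cause. Only one arm is drawn per round, so extreme
levels cost less when they occur together. By (\ref{wup}), on average at most
$K$ of the $T$ rounds contain a level below $K/(mT)$.

The same effect is the main obstacle in the proof. In the rare rounds where an
underestimated optimal arm has a large sample, the other arms have large
samples too, and one of them may be drawn instead. As in \cite{AG12,KKM}, we
charge such interruptions to arms that are not yet \emph{saturated}. Those
papers call an arm saturated after a number of draws proportional to the
logarithm of time. For Theorem \ref{free} we cannot afford this logarithm, nor
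even the logarithm of the probability of a large sample. The next proposition
avoids both by choosing the saturation threshold separately in each round. It
holds for every reward table.

\begin{proposition}\label{key}
Let $0<z<y<1$ and $p>0$, where $p$ may depend on $\cX$. Let $D$ be the number
of rounds $t\geq1$ in which $\max_a\mb_a^t\leq z$ and
$\bP_t(\theta_t^*>y)\geq p$. Then
\[
\bE[D\mid\cX]\leq\frac{8Kh}{p\,d(z,y)}.
\]
\end{proposition}

We apply it with $p$ a lower bound on the posterior tail of arm 1. While this
arm has few draws we take $y$ \emph{above} its true mean, which makes the sum
over the possible numbers of draws geometric. The tail estimates we need
concern a single arm, so we omit its index.

\begin{lemma}\label{opt}
Consider an arm of mean $\mu\in(0,1)$. Let $q=1-\mu$, $Z_n=1/g_n(\mu)$ and
$\nu_{-1}=0$. For $k\geq0$ let
\[
\delta_k=\frac{q}{2^{k+2}},\quad
\nu_k=\frac{q(\mu+\delta_k)}{\delta_k^2},\quad
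\cI_k=\{n:\nu_{k-1}\leq n<\nu_k\},\quad
W_k=\max_{n\in\cI_k}\frac1{G_n(\mu+\delta_k)}.
\]
Then:
\begin{enumerate}
\item[(a)] $\|\sup_{n\geq0}Z_n\|_{4/5}\leq C$, and
$\|\sup_{n\geq\nu_k}Z_n\|_{4/5}\leq C\delta_k$ for $k\geq0$;
\item[(b)] $\|W_0\|_{2/3}\leq C/q$, and $\|W_k\|_{2/3}\leq C$ for $k\geq1$;
\item[(c)] $1/G_n(\mu-\delta)\leq1+Z_n/\delta$ for all $n$ and all
$0<\delta<\mu$.
\end{enumerate}
\end{lemma}

Proposition \ref{key} and Lemma \ref{opt} are proved in Sections
\ref{keyproof} and \ref{optproof}.

\subsection{Proof of Theorem \ref{dep}}

By uniform continuity we can choose $0<\eta<(\mu^*-\mu')/4$, depending only on
$(\epsilon,\mu^*,\mu')$, such that $y=\mu^*-2\eta$ satisfies
\[
(1+\epsilon)\,d(u+\eta,y)\geq d(u,\mu^*)\qquad\text{for all }u\in[0,\mu'].
\]

\paragraph{Step 1: Rounds with $\theta_t^*>y$} Take $v=K/(mT)$. By (\ref{wup}),
the rounds with $V_t^*<v$ contribute at most $K$ to the regret. By Lemma
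\ref{count}, the other rounds with $\theta_t^*>y$ contribute at most
\[
\sum_{a:\Delta_a>0}\Delta_a\,\bE[B_a(y,v)]\leq
(1+\epsilon)\sum_{a:\Delta_a>0}\frac{\Delta_a\ln(mT/K)}{d(\mu_a,\mu^*)}+C'K.
\]
It remains to show that $\sum_{t\geq1}\bP(\theta_t^*\leq y)\leq C'Kh$.

\paragraph{Step 2: The smallest tail of the optimal arm} Let
$p=\inf_nG_{1,n}(y)$ and $\lambda=\ln(1-\mu^*)/\ln(1-y-\eta)>1$. We claim that
\begin{equation}\label{ptail}
\bP(1/p-1>s)\leq(\eta s)^{-\lambda}\qquad\text{for all }s>0.
\end{equation}
(An exponent larger than one is also the point of Lemma 3 in \cite{KKM}. This
ratio of logarithms appears in the regret tails of \cite{FG}.)

Fix $w\in[y,y+\eta]$. The function
\[
u\mapsto\mu^*\Big(\frac uw\Big)^\lambda+(1-\mu^*)\Big(\frac{1-u}{1-w}\Big)^\lambda
\]
is convex, equals 1 at $u=w$, and is at most 1 at $u=0$. Hence
$(L_{1,n}(u)/L_{1,n}(w))^\lambda$ is a supermartingale for every $u\leq w$.
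Its average $M_n$ over $(u,w)\in[0,y]\times[y,y+\eta]$ is a nonnegative
supermartingale with $M_0=1$. Jensen's inequality, used twice, gives
\[
\frac1{G_{1,n}(y)}-1\leq\frac{\int_0^yL_{1,n}}{\int_y^{y+\eta}L_{1,n}}
\leq\frac{M_n^{1/\lambda}}{\eta}.
\]
Ville's maximal inequality now gives (\ref{ptail}).

\paragraph{Step 3: Rounds with $\theta_t^*\leq y$} Under $\bP_t$, the event
$\{V_{1,t}<p,\ V_t^*\geq p/(2m)\}$ has probability at least $p/2$. On this
event $\theta_t^*>y$, so the arm drawn satisfies $G_{A_t}^t(y)\geq p/(2m)$.
Also $\bP_t(\theta_t^*\leq y)\leq1-G_a^t(y)$ for every arm $a$, and in
particular for the arm drawn. Therefore
\[
\bP_t(\theta_t^*\leq y)\leq\frac2p\,
\bE_t\Big[\big(1-G_{A_t}^t(y)\big)\,\Ind\{G_{A_t}^t(y)\geq p/(2m)\}\Big].
\]
Summing over $t$, and using each pair $(a,n)$ at most once, we get
\[
\sum_{t\geq1}\bP(\theta_t^*\leq y\mid\cX)\leq\frac2p\bigg(
\sum_{a:\Delta_a>0}B_a\Big(y,\frac p{2m}\Big)
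+\sum_{a:\Delta_a=0}\ \sum_{n\geq0}\big(1-G_{a,n}(y)\big)\bigg).
\]
By Lemma \ref{count}, a suboptimal arm contributes at most
$C'\ln(2m/p)+Q_a$ to the bracket. By Lemma \ref{tail}, an optimal arm
contributes at most $C'+Q_a$. By (\ref{ptail}),
$\bE[p^{-(1+\lambda)/2}]\leq C'$. It follows that
$\bE[p^{-1}\ln(2m/p)]\leq C'h$ and, by H\"older's inequality, that
$\bE[Q_a/p]\leq C'$. The expectation of the right-hand side is thus at most
$C'Kh$, which proves Theorem \ref{dep}.

\subsection{Proof of Theorem \ref{free}}

For a fixed policy and horizon the regret is continuous in the means, so we
may assume $0<\mu^*<1$.

\paragraph{Step 1: Decomposition} For $0<x<\mu^*$, let $D(x)$ be the number of
rounds $t\leq T$ with $\max_a\mb_a^t\leq\mu^*-x$. Since
$\bE_t[\theta_t^*]\geq\max_a\mb_a^t$,
\begin{align}
\cR(T)&=\sum_{t\leq T}\bE[\theta_t^*-\mu_{A_t}]
+\sum_{t\leq T}\bE[\mu^*-\theta_t^*]\nonumber\\
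&\leq\sum_{t\leq T}\bE[(\theta_t^*-\mu_{A_t})_+]
+\int_0^{\mu^*}\bE[D(x)]\,dx.\label{decomp}
\end{align}
Integrating over the size of the underestimation follows \cite{MOSS,BL}.

\paragraph{Step 2: Overestimation} We bound the first term in a form that is
used again in Section \ref{lower}.

\begin{lemma}\label{over}
For every set $\cS$ of arms,
\[
\sum_{t\leq T}\bE\big[(\theta_t^*-\mu_{A_t})_+\,\Ind\{A_t\in\cS\}\big]
\leq C\sqrt{|\cS|\,Th}.
\]
\end{lemma}

\begin{proof}
Let $\ell_t=\ln(1/V_t^*)$. By (\ref{wup}), $\bP(\ell_t>\ln m+s)\leq e^{-s}$,
so $\bE[\ell_t^2]\leq Ch^2$. By Lemma \ref{tail} and (\ref{pinsker}),
\[
(\theta_t^*-\mu_{A_t})_+\leq(\mb_{A_t}^t-\mu_{A_t})_+
+\sqrt{\ell_t/(n_{A_t,t}+2)}.
\]
We sum over the rounds $t\leq T$ with $A_t\in\cS$. For any $u>0$, by
(\ref{hoeff}), the expected sum of the first terms is at most
\[
uT+\sum_{a\in\cS}\sum_{n\geq0}\int_u^\infty\bP(\mb_{a,n}-\mu_a>s)\,ds
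\leq uT+\frac{C|\cS|}u.
\]
We take $u=\sqrt{|\cS|/T}$. By H\"older's inequality, the sum of the second
terms is at most
\[
\Big(\sum_{t\leq T}\ell_t^2\Big)^{1/4}
\Big(\sum_{a\in\cS}\sum_{n<N_{a,T}}(n+2)^{-2/3}\Big)^{3/4}
\leq\Big(\sum_{t\leq T}\ell_t^2\Big)^{1/4}\big(3|\cS|^{2/3}T^{1/3}\big)^{3/4}.
\]
By Jensen's inequality its expectation is at most $C\sqrt{|\cS|\,Th}$.
\end{proof}

\paragraph{Step 3: Underestimation} We show that
\begin{equation}\label{Dx}
\bE[D(x)]\leq CT(x_0/x)^{4/3}.
\end{equation}
Use the notation of Lemma \ref{opt} for arm 1, so that $\mu=\mu^*$, and put
$z=\mu-x$. Let $\cI$ be a set of integers, let $y\in(z,1)$, and let
$W=\sup_{n\in\cI}1/G_n(y)$. If $n_{1,t}\in\cI$, then
$\bP_t(\theta_t^*>y)\geq1/W$. By Proposition \ref{key} and the inequality
$\min(1,s)\leq s^{2/3}$, the rounds with $n_{1,t}\in\cI$ contribute to
$\bE[D(x)]$ at most
\begin{equation}\label{block}
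\bE\Big[\min\Big(T,\frac{8KhW}{d(z,y)}\Big)\Big]
\leq T\Big(8x_0^2\,\frac{\|W\|_{2/3}}{d(z,y)}\Big)^{2/3}.
\end{equation}

Suppose first that $x>q/4$. Let $\cI$ consist of all $n\geq0$, and let
$y=\mu-x/2$. Parts (a) and (c) of Lemma \ref{opt} give $\|W\|_{2/3}\leq C/x$.
Since $1-z<5x$, (\ref{pinsker}) gives $d(z,y)\geq x/40$. So (\ref{block})
implies (\ref{Dx}).

Now suppose that $x\leq q/4$. Let $j$ be the largest index with
$\delta_j\geq x$, so that $\delta_j<2x$. We split the values of $n_{1,t}$ as
follows.
\begin{itemize}
\item On $\cI_0$ take $y=\mu+\delta_0$. Then $\|W\|_{2/3}\leq C/q$ and
$d(z,y)\geq d(\mu,y)\geq q/32$. The ratio is at most $C/\delta_0^2$.
\item On $\cI_k$, for $1\leq k\leq j$, take $y=\mu+\delta_k$. Then
$\|W\|_{2/3}\leq C$ and $d(z,y)\geq2\delta_k^2$.
\item On $\{n\geq\nu_j\}$ take $y=\mu-x/2$. Parts (a) and (c) of Lemma
\ref{opt} give $\|W\|_{2/3}\leq C$, and $d(z,y)\geq x^2/2$.
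\end{itemize}
Adding the bounds (\ref{block}) gives
\[
\bE[D(x)]\leq CT\sum_{k\leq j}(x_0/\delta_k)^{4/3}+CT(x_0/x)^{4/3}.
\]
Since $\delta_k\geq2^{j-k}x$, this proves (\ref{Dx}).

\paragraph{Conclusion} By Lemma \ref{over}, the first term in (\ref{decomp}) is
at most $CTx_0$. By (\ref{Dx}) and $D(x)\leq T$, so is the second. Since
$Tx_0=\sqrt{KTh}$, Theorem \ref{free} follows.

\subsection{Proof of Proposition \ref{key}}\label{keyproof}

We work conditionally on $\cX$. For $i\geq0$ define $y_i\in(z,y]$ and $s_i$ by
\[
d(z,y_i)=2^{-i}d(z,y),\qquad s_i=\frac{2^{i+1}h}{d(z,y)}.
\]

\paragraph{Step 1: Choosing a threshold} Consider a round $t$ counted by $D$.
Let $\psi_i=\bP_t(\theta_t^*>y_i)$. Since $\psi_0\geq p$ and $\psi_i\leq1$,
there is a least index $i$ with $\psi_{i+1}\leq4\psi_i$. We call it the
\emph{type} of the round. It is determined before the levels are generated,
and by minimality $\psi_i\geq4^ip$.

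\paragraph{Step 2: Saturated arms} In a round of type $i$, call arm $a$
saturated if $n_{a,t}+2\geq s_i$. Since $\mb_a^t\leq z$, Lemma \ref{tail}
shows that a saturated arm satisfies
\[
G_a^t(y_i)\leq e^{-h}G_a^t(y_{i+1})\leq\frac{\psi_{i+1}}{8m}
\leq\frac{\psi_i}{2m}.
\]
If some saturated arm has a sample above $y_i$, then $V_t^*<\psi_i/(2m)$. By
(\ref{wup}) this has probability at most $\psi_i/2$. The arm drawn has a
sample above $y_i$ with probability $\psi_i$. It is therefore unsaturated with
probability at least $\psi_i/2\geq4^ip/2$.

\paragraph{Step 3: Counting} Over the whole run, at most $Ks_i$ rounds have
$n_{A_t,t}+2<s_i$. By Step 2, the expected number of rounds of type $i$ is at
most
\[
\frac{2Ks_i}{4^ip}=2^{-i}\,\frac{4Kh}{p\,d(z,y)}.
\]
Summing over $i\geq0$ proves the proposition.

\subsection{Proof of Lemma \ref{opt}}\label{optproof}

\paragraph{Part (a)} The process $Z_n=\int_0^1L_n(u)\,du/L_n(\mu)$ is a
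nonnegative martingale. It is the mixture martingale of \cite{Robbins}, called
the prior--posterior ratio in \cite{WR}. Fix an integer $N\geq0$. Given the
first $N$ rewards, Ville's inequality bounds the probability of
$\sup_{n\geq N}Z_n>sZ_N$ by $1/s$. Hence
\[
\bE\Big[\sup_{n\geq N}Z_n^{4/5}\Big]\leq5\,\bE\big[Z_N^{4/5}\big].
\]
Let $f$ be the mass function of $\mathrm{Bin}(N,\mu)$, so that
$1/Z_N=(N+1)f(\Sigma_N)$. Put $\tau=1+\sqrt{N\mu q}$ and
$w(s)=e^{|s-N\mu|/\tau}$. Since $e^u\leq1+u+u^2$ for $|u|\leq1$, we have
$\sum_sf(s)w(s)\leq2e^{N\mu q/\tau^2}\leq2e$. By H\"older's inequality,
\[
\bE\big[f(\Sigma_N)^{-4/5}\big]=\sum_sf(s)^{1/5}
\leq\Big(\sum_sf(s)w(s)\Big)^{1/5}\Big(\sum_sw(s)^{-1/4}\Big)^{4/5}
\leq C\tau^{4/5}.
\]
Therefore
\[
\Big\|\sup_{n\geq N}Z_n\Big\|_{4/5}\leq
C\bigg(\frac1{N+1}+\sqrt{\frac{\mu q}{N+1}}\bigg).
\]
The first claim is the case $N=0$. For the second, take $N=\lceil\nu_k\rceil$
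and note that $\nu_k\delta_k\geq4\mu+q\geq1$ and $\nu_k\delta_k^2\geq\mu q$.

\paragraph{Part (b)} Let $Y_n$ be the average of $L_n(\mu)/L_n(u)$ over
$u\in[\mu+\delta_k,\mu+2\delta_k]$. By Jensen's inequality,
\[
G_n(\mu+\delta_k)\geq\frac1{Z_n}\int_{\mu+\delta_k}^{\mu+2\delta_k}
\frac{L_n(u)}{L_n(\mu)}\,du\geq\frac{\delta_k}{Z_nY_n}.
\]
Fix $u$ in this interval. Let $\rho$ be the likelihood ratio of mean $\mu$ to
mean $u$ for one reward, and let $\bE^{(u)}$ denote expectation for a reward
of mean $u$. Since $1-u\geq q/2$, we have $0\leq\rho\leq2$. Also
$\bE^{(u)}[\rho]=1$. So
\[
\bE[\rho^4]=\bE^{(u)}[\rho^5]\leq1+C\,\bE^{(u)}[(\rho-1)^2]
=1+C\frac{(u-\mu)^2}{u(1-u)}\leq1+\frac C{\nu_k}.
\]
Thus $\|Y_n\|_4\leq C$ for $n\leq\nu_k$. Since
$\bE[\rho]=\bE^{(u)}[\rho^2]\geq1$, the process $Y_n$ is a submartingale, and
Doob's inequality gives $\|\max_{n\leq\nu_k}Y_n\|_4\leq C$. H\"older's
inequality with $\frac32=\frac54+\frac14$ then yields
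\[
\|W_k\|_{2/3}\leq\frac C{\delta_k}\Big\|\sup_{n\geq\nu_{k-1}}Z_n\Big\|_{4/5}.
\]
Both claims follow from part (a), because $\delta_0=q/4$ and
$\delta_{k-1}=2\delta_k$.

\paragraph{Part (c)} The density $g_n$ is log-concave, so its distribution
function $F=1-G_n$ is log-concave too. Hence
\[
\ln F(\mu-\delta)\leq\ln F(\mu)-\delta\,\frac{g_n(\mu)}{F(\mu)}
\leq-\frac\delta{Z_n}.
\]
The claim follows from $1/(1-e^{-s})\leq1+1/s$.

\section{Lower Bounds}\label{lower}

We now show that the dependence on $m$ cannot be improved, either in the
leading term of Theorem \ref{dep} or in Theorem \ref{free}. In both proofs,
arms with few draws keep a heavy enough posterior tail, and (\ref{wlow}) then
forces many rounds with a large sample.

\begin{theorem}\label{low}
Consider a coupled sampler of width $m$.
\begin{enumerate}
\item[(a)] Let $0\leq\mu'<\mu^*<1$ and $\epsilon>0$. On the problem
$(\mu^*,\mu',\dots,\mu')$, for all $T\geq C'Kh$,
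\[
\cR(T)\geq(1-\epsilon)\,\frac{(K-1)(\mu^*-\mu')}{d(\mu',\mu^*)}\,\ln\frac{mT}K.
\]
\item[(b)] For all $T\geq CKh$, some Bernoulli problem has
$\cR(T)\geq c\sqrt{KTh}$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{low}(a)}

It is enough to prove the bound with the factor $1-3\epsilon$, for
$\epsilon<1/3$. Put
\[
r=\frac{mT}K,\qquad n_0=\frac{(1-\epsilon)\ln r}{d(\mu',\mu^*)},\qquad
d_\epsilon=\frac{1-\epsilon/2}{1-\epsilon}\,d(\mu',\mu^*),
\]
and choose $y\in(\mu^*,1)$ with $d(\mu',y)<d_\epsilon$.

\paragraph{Step 1: Arms with at most $n_0$ draws} The tail $G_{a,n}(y)$ is the
distribution function of $\mathrm{Bin}(n+1,y)$ at $\Sigma_{a,n}$. Keeping only
the mass at that point, and using the standard lower bound for it, we get
\[
G_{a,n}(y)\geq\frac1{n+2}
\exp\Big(-(n+1)\,d\Big(\frac{\Sigma_{a,n}}{n+1},y\Big)\Big).
\]
By the law of large numbers, $\Gamma_a=\sup_ne^{-nd_\epsilon}/G_{a,n}(y)$ is
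almost surely finite for $a\geq2$. Choose $\gamma=\gamma(\epsilon,\mu^*,\mu')$
with $\bP(\Gamma_a>\gamma)\leq\epsilon$. On the event
$E_a=\{N_{a,T}\leq n_0,\ \Gamma_a\leq\gamma\}$ we have
\[
G_a^t(y)\geq v:=\min\big(1/m,\ r^{\epsilon/2-1}/\gamma\big)
\qquad\text{for all }t\leq T.
\]

\paragraph{Step 2: Counting large samples in two ways} Let $\beta$ be the
average of $\bP(E_a)$ over $a\geq2$. Applying (\ref{wlow}) to the set
$\{a\geq2:G_a^t(y)\geq v\}$ gives
\[
\sum_{t\leq T}\bP(\theta_t^*>y)\geq\frac{Tmv(K-1)\beta}{4K}
\geq\frac{\beta K}8\min\Big(\frac TK,\frac{r^{\epsilon/2}}\gamma\Big).
\]
On the other hand, on average at most $K$ of these rounds have $V_t^*<1/r$.
Lemma \ref{count} with $\eta=(y-\mu^*)/2$ applies to every arm, so
\[
\sum_{t\leq T}\bP(\theta_t^*>y)\leq K+\sum_a\bE[B_a(y,1/r)]\leq C'K(1+\ln r).
\]

\paragraph{Conclusion} We have $r\geq T/K$ and $1+\ln r\leq h+\ln(T/K)$. The
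two bounds therefore give $\beta\leq\epsilon$ once $T/(Kh)$ exceeds a constant
depending only on $(\epsilon,\mu^*,\mu')$. The average of
$\bP(N_{a,T}>n_0)$ over $a\geq2$ is then at least $1-2\epsilon$. Hence
$\cR(T)\geq(1-2\epsilon)(K-1)(\mu^*-\mu')\,n_0$, as required.

\begin{remark}
The leading term of the shared sampler cannot be improved by other policies
either, unless they do badly on nearby problems. This is a standard change of
measure \cite[Chapter 16]{LS}. Let $\mu''\in(\mu^*,1)$ and $\alpha\in(0,1)$.
Suppose a policy has regret at most $K(T/K)^\alpha$ on
$(\mu^*,\mu',\dots,\mu')$, and on each problem obtained by raising the mean of
one arm $a\geq2$ to $\mu''$. The event $\{N_{a,T}>T/2\}$ in the first problem
and its complement in the raised problem both have probability
$O((T/K)^{\alpha-1})$. The Bretagnolle--Huber inequality gives, in the first
problem,
\[
\bE[N_{a,T}]\,d(\mu',\mu'')\geq(1-\alpha)\ln(T/K)-O(1).
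\]
The implied constants depend only on $\mu'$, $\mu^*$ and $\mu''$.
\end{remark}

\subsection{Proof of Theorem \ref{low}(b)}

We choose universal constants $\Lambda\geq2$, $C_1$ and $m_0$, in that order.
For $m\leq m_0$ the result follows from (\ref{minimax}), so assume $m>m_0$. We
take the constant in $T\geq CKh$ large enough that $\Lambda x_0\leq1/8$. Let
\[
\Delta=\frac{x_0}{100},\qquad
\mu=\Big(\frac12+\Delta,\frac12,\dots,\frac12\Big),\qquad
y=\frac12+2\Delta,\qquad n_0=\frac TK.
\]
Let $J=\bE[T-N_{1,T}]$, so that $\cR(T)=\Delta J$. We show that $J\geq T/20$ by
bounding from below the size of
\[
\cS_t=\{a\geq2:G_a^t(y)\geq1/m\}.
\]
In Steps 1 and 2 we fix an arm $a\geq2$ and use the notation of Lemma
\ref{opt} for it. Here $\delta_0=1/8$. Let $j$ be the largest index with
$\delta_j\geq\Lambda x_0$.

\paragraph{Step 1: Fewer than $\nu_j$ draws} For $k\leq j$ let
$w_k=\sqrt{\delta_k/x_0}$. By Lemma \ref{opt}(b),
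$\bP(W_k>w_k)\leq Cw_k^{-2/3}$. If $W_k\leq w_k$ and $n_{a,t}\in\cI_k$, then
$\bP_t(\theta_t^*>\frac12+\delta_k)\geq1/w_k$. Since $\Delta\leq\delta_k/2$,
such a round satisfies
\[
\bE_t[(\theta_t^*-\mu_{A_t})_+]\geq\frac{\delta_k}{2w_k}=\frac{x_0w_k}2.
\]
By Lemma \ref{over}, the expected number of such rounds up to time $T$ is at
most $CT/w_k$. As $w_k^2\geq2^{j-k}\Lambda$,
\[
\sum_{t\leq T}\bP(n_{a,t}<\nu_j)\leq CT\sum_{k\leq j}w_k^{-2/3}
\leq CT\Lambda^{-1/3}.
\]
We fix $\Lambda$ so that this is at most $T/8$.

\paragraph{Step 2: Between $\nu_j$ and $n_0$ draws} We have
$\delta_j<2\Lambda x_0$. By Lemma \ref{opt}(a) and Kolmogorov's inequality, we
can fix $C_1$ so that with probability at least $7/8$
\[
\sup_{n\geq\nu_j}Z_n\leq C_1x_0\qquad\text{and}\qquad
\max_{n\leq n_0}|\Sigma_n-n/2|\leq2\sqrt{n_0}.
\]
Assume that this event holds, and let $\nu_j\leq n\leq n_0$ and
$0\leq s\leq3\Delta$. Then $s\leq1/4$ and $s\sqrt{n_0}\leq0.03\sqrt h$, so
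\[
\ln\frac{L_n(\frac12+s)}{L_n(\frac12)}
=\frac n2\ln(1-4s^2)+\Big(\Sigma_n-\frac n2\Big)\ln\frac{1+2s}{1-2s}
\geq-4n_0s^2-16s\sqrt{n_0}\geq-\frac h2.
\]
Integrating over $s\in[2\Delta,3\Delta]$ gives
\[
G_n(y)\geq\frac{\Delta e^{-h/2}}{Z_n}\geq\frac1{100\,C_1\sqrt{8m}}\geq\frac1m,
\]
provided $m_0$ is large enough. On this event, therefore, $a\in\cS_t$ whenever
$\nu_j\leq n_{a,t}\leq n_0$.

\paragraph{Step 3: Conclusion} In any round $t\leq T$, at most
$(T-N_{1,T})/n_0$ suboptimal arms have more than $n_0$ draws. Together with
Steps 1 and 2 this gives
\[
\sum_{t\leq T}\bE|\cS_t|\geq\frac34(K-1)T-KJ\geq\frac38KT-KJ.
\]
By (\ref{wlow}) with $v=1/m$,
\[
\sum_{t\leq T}\bP(\theta_t^*>y)\geq\frac{3T}{32}-\frac J4.
\]
In a round with $\theta_t^*>y$, either a suboptimal arm is drawn, or arm 1 is
drawn with $\theta_t^*-\mu_1>\Delta$. Lemma \ref{over} with $\cS=\{1\}$
therefore bounds the same sum from above by
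\[
J+\frac{C\sqrt{Th}}\Delta\leq J+\frac{CT}{\sqrt K}.
\]
Since $K\geq m>m_0$, the last term is at most $T/32$ if $m_0$ is large enough.
Hence $J\geq T/20$, and $\cR(T)\geq\sqrt{KTh}/2000$.

\section{Discussion}

The Lai--Robbins constant in (\ref{kkm}) depends only on the law of each
sample, while the dependence on the number of arms is governed by their joint
law. Drawing the samples independently costs a factor of order $\sqrt{\ln K}$
in the worst case. With fixed gaps it turns $\ln(T/K)$ into $\ln T$. The
shared sampler removes both costs, although its indices use neither $K$, nor
$t$, nor $T$. In exchange, it no longer draws each arm with the posterior
probability that this arm is the best. The upper bounds extend to rewards in
$[0,1]$ if each reward is replaced by a Bernoulli variable with that mean, as
in \cite{AG12}.

We have not optimised the constants and we report no simulations. Our results
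therefore do not say which coupling is better for a small number of arms. They
also leave a gap for couplings that satisfy (\ref{wup}) and (\ref{wlow}) only
with very different values of $m$. Finally, Proposition \ref{key} uses the Beta
distribution only through Lemma \ref{tail}, so it applies to any family of
posteriors with the same tail ratio bound. Extending the theorems to other
exponential families would also require analogues of the single-arm estimates,
in particular (\ref{ptail}) and Lemma \ref{opt}.

\end{document}
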